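# On the Certified Robustness of Ensembles Beyond Every Single Smoothed Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensembles are a standard way to enlarge the radius certified by randomized smoothing. Existing theory compares an ensemble with its own members, which leaves open whether a better single model could always do as well. We compare an ensemble with *all* single Gaussian-smoothed models. Up to universal constants, and in every dimension, its possible advantage is governed by one measure of gradient diversity: the Gaussian width $W$ of the members' gradients.

Every smoothed ensemble can be converted into a single model with noise $s$ that loses only $O(sW)$ of the radius. Conversely, for *any* base models of large width, there is a task that a max-type ensemble of them certifies at some radius $r$, while every single model with noise much larger than $r/W$ has certified accuracy barely above $1/2$. Even with a free choice of noise and of black-box certificate, a single model needs $\exp(\Theta(W^2))$ evaluations to certify half that radius. For $N$ members, the largest width is $\Theta(\sqrt{\log N})$ for certificates that use only confidences, and $\Theta(\sqrt N)$ for certificates that also use gradients.

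The proof runs a random coding argument along Talagrand's chaining partitions. It also shows that, for every norm, some convex 1-Lipschitz functional of a Gaussian mean is as hard to estimate as the mean itself.

## 1 Introduction

A small change to an input can alter the prediction of a neural network (Szegedy et al., 2014). Certified defenses prove that no such change exists within a stated radius. Randomized smoothing (Cohen et al., 2019) does this for an arbitrary classifier by evaluating it under Gaussian noise.

Yang et al. (2022) asked whether an ensemble can be more certifiably robust than a single model, and under which necessary and sufficient conditions. They identified gradient diversity and confidence margin as the key factors. They also compared two orders of operation, Ensemble-before-Smoothing (EBS) and Ensemble-after-Smoothing (EAS), and argued that EBS is usually preferable.

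Their single model, however, is a member of the ensemble. An EBS ensemble is itself one smoothed model with a large base classifier, so whatever it gains is also available to a single model. We therefore ask: *When can an ensemble certify something that no single smoothed model can, however large or well trained? Which notion of diversity measures this advantage?*

We answer both questions for arbitrary measurable base models. The relevant quantity is the expected size of the members' joint response to a Gaussian direction, measured in the norm that the certificate uses. We call it the *gradient width*.

**Technical Contributions.**

- We prove that large width is *necessary*. A single model with noise $s$ reproduces the radius of any protocol up to $O(sW)$ (Theorem 1).
- We prove that it is *sufficient*. For any base models, a max protocol attains this gap on some task (Theorem 2). The lower bound covers all EBS ensembles.
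- We show that better certification methods cannot close the gap. Matching the ensemble with one smoothed model costs $\exp(\Theta(W^2))$ evaluations (Theorem 3).
- We introduce *hierarchical thinning*, the construction behind these lower bounds. It also determines the worst-case risk of estimating Lipschitz functionals in every norm (Theorem 4).

**Related work.** Liu et al. (2020) study weighted ensembles of smoothed models, and Horváth et al. (2022) explain the gains of EBS by variance reduction. Petrov et al. (2023) characterize when a weighted ensemble has a better Lipschitz certificate than its constituents. Xia et al. (2024) smooth two models on disjoint sets of pixels. These works do not characterize the advantage over the best single model. Blum et al. (2020) and Kumar et al. (2020) prove limits of smoothing for $\ell_p$ attacks with $p>2$. Our limits concern $\ell_2$ attacks, and they extend to the stronger certificates of Mohapatra et al. (2020) and Li et al. (2022).

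In statistics, lower bounds for Lipschitz functionals are known for the Euclidean norm (Nemirovski, 2000; Koltchinskii and Zhilova, 2021) and for particular functionals (Lepski et al., 1999; Cai and Low, 2011). We know of no earlier sharp bound for all norms. From this literature we take the method of two indistinguishable priors. From information theory we take soft covering by random codes (Wyner, 1975; Han and Verdú, 1993), including its layered form (Cuff, 2013). The new step is to layer the code along a chaining sequence.

## 2 Characterizing the Advantage of an Ensemble

This section states the two conditions and their consequences. The proofs are in Appendix B.

### 2.1 Preliminaries

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\gamma$ for the standard Gaussian measure on $\mathbb R^d$, and $\Phi$ for the normal distribution function. The vectors $Z,Z',Z''$ are independent with law $\gamma$. The constants $c,C,W_0$, and those hidden in asymptotic notation, are positive and universal. A *task* is a distribution of labeled inputs $(x,y)$.

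**Randomized Smoothing.** A *single model* is a pair $(F,\tau)$, where $F$ is any measurable classifier and $\tau>0$. Let $p_y(x)=\Pr[F(x+\tau Z)=y]$. The model *certifies* $(x,y)$ at radius $t>0$ if
$$p_y(x)\ge\Phi(t/\tau).$$
This implies $p_y>1/2$ on the open ball of radius $t$ about $x$ (Cohen et al., 2019). The *certified accuracy* is the probability that a labeled input from the task is certified.

**Ensemble Protocols.** Let $f=(f_1,\dots,f_N):\mathbb R^d\to[0,1]^N$ be the measurable confidences of the base models. With more than two classes, list every class confidence as a coordinate. Put
$$g^\sigma(x)=\mathbb E f(x+\sigma Z),$$
and let $J^\sigma(x)$ be its Jacobian. The rows of $J^\sigma(x)$ are the gradients of the smoothed members.

**Definition 1 (Valid Seminorm).** A seminorm $\|\cdot\|$ on $\mathbb R^N$ is *valid at noise $\sigma$* if $\|J^\sigma(x)u\|\le|u|$ for all $x,u$.

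Validity says that $g^\sigma$ is 1-Lipschitz into the seminorm. It persists at larger noise, because further smoothing averages the Jacobian.

**Definition 2 (Smoothed Ensemble).** A *protocol* is a Borel map $\Pi$ from $\mathbb R^N$ to labels. The ensemble predicts $\mathcal M(x)=\Pi(g^\sigma(x))$. Given a valid seminorm, it certifies this prediction at radius
$$R(x)=\inf\{\|v\|:\Pi(g^\sigma(x)+v)\ne\mathcal M(x)\}.$$

A *max protocol* predicts $+$ if $\max_{\theta\in\Theta}\langle\theta,v-b\rangle$ reaches a threshold, and $-$ otherwise. Here $\Theta$ is a finite set and $b$ is fixed. When $\Theta$ consists of signed coordinate vectors, the protocol follows the most confident member of a sub-ensemble after recentering, much like the Max-Margin Ensemble of Yang et al.

**Definition 3 (Gradient Width).** $W_\sigma(x)=\mathbb E\|J^\sigma(x)Z\|$.

Three choices of seminorm are of particular interest.

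| Certificate | Valid seminorm | Width |
|---|---|---|
| Confidences only | $\sqrt{2\pi}\,\sigma\lVert v\rVert_\infty$, for any base models | at most $\sqrt{2\ln(2N)}$ |
| Gram matrix $JJ^\top\preceq\lambda I$ everywhere | $\lVert v\rVert_2/\sqrt\lambda$ | $\Theta\big(\sqrt{\operatorname{tr}(JJ^\top)/\lambda}\big)$ |
| Weights $w$ with $\lvert J^\top w\rvert\le\lambda$ everywhere | $\lvert\langle w,v\rangle\rvert/\lambda$ | at most $\sqrt{2/\pi}$ |

The usual EAS certificate applies $\sigma\Phi^{-1}$ to each confidence before taking $\ell_\infty$ distances. For confidences in a fixed compact subinterval of $(0,1)$, it agrees with the first row up to a constant factor.

### 2.2 Conditions for Outperforming Every Single Model

For $0<s<\sigma$, write $\sigma_\pm=\sqrt{\sigma^2\pm s^2}$.

**Theorem 1 (Necessary Condition).** *Let the seminorm be valid at noise $\sigma_-$. For every protocol $\Pi$, the single model $(\Pi\circ g^{\sigma_-},s)$ certifies $(x,\mathcal M(x))$ at radius*
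$$R(x)-\pi s\,\mathbb E\,W_{\sigma_-}(x+sZ)$$
*at every $x$ where this number is positive.*

The conversion moves part of the noise from the members to the outside of the protocol. If the width is at most $W$, a single model with noise of order $r/W$ keeps most of a radius $r$.

Our main result shows that this cannot be improved, whatever the base models are. To state it, let
$$\Lambda=\inf_{p\ge2}\ pN^{1/p}\max_{\|v\|_p\le1}\|v\|.$$
This number depends only on the seminorm. It controls the scale on which smoothed members are nearly linear.

**Theorem 2 (Sufficient Condition).** *Let $0<s\le\sigma/2$, and let the seminorm be valid at noise $\sigma_-$. Fix $x_0$ and put $W=W_{\sigma_+}(x_0)$. Suppose that*
$$W\ge W_0\qquad\text{and}\qquad s\le\frac{\sigma^2W}{1000\Lambda}.$$
*Set $r=sW/8$. There are a balanced two-class task and a max protocol with the following properties.*

- **(a)** *The ensemble has certified accuracy $1$ at radius $r$.*
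- **(b)** *For every single model $(F,\tau)$ and every $t>0$, the certified accuracy at radius $t$ is at most*
$$\frac12+\frac{Cs}{\min(t,\tau)}.$$
- **(c)** *Some single model with noise $s/200$ has certified accuracy $1$ at radius $3r/4$.*

Parts (b) and (c) place the largest noise that a single model can afford at $\Theta(r/W)$. For instance, suppose $r\le\sigma$. At the ensemble's own noise and radius, every single model then has certified accuracy at most $1/2+O(1/W)$. A constant classifier already achieves $1/2$.

**Impact of the Scale $s$.** Suppose $W_\sigma(x_0)>W_0$ and the seminorm is valid at some noise below $\sigma$. Then the hypotheses hold for all small $s$. In the extremal examples of Section 2.4 they allow $r$ of order $\sigma$ and $\sigma\sqrt N$. No hypothesis involves $d$.

**Diversified Gradients.** Width differs from the gradient cancellation promoted by Yang et al. Two opposite gradients cancel perfectly but have bounded width. In contrast, $N$ unit gradients with pairwise cosine $\kappa\in[0,1)$ have $\ell_\infty$ width of order $1+\sqrt{(1-\kappa)\log N}$.

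Cancellation can make a weighted ensemble much better than its members. By the third row of the table and Theorem 1, however, a single model inherits that radius up to $\sqrt{2\pi}\,s$.

### 2.3 Conditions under Arbitrary Black-Box Certificates

A single model might escape part (b) by lowering its noise or by using a sharper certificate. We now determine the cost of doing so.

**Definition 4 (Black-Box Certifier).** A certifier is a randomized algorithm that receives $(x,y,\tau,t)$, makes at most $M$ adaptive queries to $F$, and accepts or abstains. It is *sound* if, for every measurable $F$, it accepts with probability at most $1/3$ unless $p_y>1/2$ throughout the open ball of radius $t$ about $x$. It *certifies a task* if it accepts almost every labeled input with probability at least $2/3$.

**Theorem 3 (Cost of Matching an Ensemble).** *Consider the task of Theorem 2. Minimize $M$ over all base classifiers, all noise levels, and all sound certifiers that certify the task at radius $r/2$. The minimum satisfies*
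$$e^{cW^2}\le M\le e^{CW^2}.$$

At high noise, some input has an exponentially small margin. At low noise, an adversarial region can be hidden where exponentially many queries are needed to find it.

### 2.4 Additional Properties of Smoothed Ensembles

**Comparison between EBS and EAS.** For certificates based on confidences, the worst-case price of ensembling first is a factor $\Theta(\sqrt{\log N})$ in the noise.

**Corollary 1.** *Let $R$ be computed with $\sqrt{2\pi}\,\sigma\|\cdot\|_\infty$. For all base models, all protocols and all $s<\sigma$, a single model with noise $s$ certifies*
$$\frac{\sigma_-}{\sigma}R(x)-\pi s\sqrt{2\ln(2N)}$$
*wherever this is positive. Conversely, for large $N$, some ensemble certifies a task at radius $r=\Theta(\sigma)$ on which Theorem 2(b) holds with $s=\Theta(\sigma/\sqrt{\log N})$.*

**Comparison between Gradient-Based and Confidence-Based Certificates.** Knowledge of the gradients permits a much larger advantage.

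**Corollary 2.** *Every valid seminorm has width at most $\sqrt N$. For large $N$, some ensemble of members that read disjoint coordinates certifies a task at radius $\Theta(\sigma\sqrt N)$ with $O(N)$ member evaluations. Every single model needs $e^{\Omega(N)}$ evaluations to certify the same radius.*

**Comparison between Different Ensembles.** A narrower ensemble cannot replace a wide one, even if its members are designed for the task.

**Corollary 3.** *In Theorem 2, suppose also that $s\le c\sigma$. Let another ensemble with noise $\sigma$, and a seminorm valid at $0.8\sigma$, certify the whole task at radius $r$. Then its width at noise $0.8\sigma$ is $\Omega(W)$ at some input. It therefore has $\Omega(W^2)$ members, and $e^{\Omega(W^2)}$ members if its seminorm is a multiple of $\|\cdot\|_\infty$.*

## 3 Hierarchical Thinning

The lower bounds need two input distributions that the ensemble separates but that look alike under noise. For a finite set $T\subset\mathbb R^d$ of gradients, write
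$$h_T(z)=\max_{a\in T}\langle a,z\rangle .$$
We seek a subset $S\subset T$ of much smaller Gaussian width. The negative class will consist of typical Gaussian points, where $h_S$ is small. The positive class will consist of Gaussian points whose maximizer in $T$ belongs to $S$, so that $h_S=h_T$ is large. The difficulty is to make $S$ small at every scale while keeping this selection invisible after noise is added.

Let $U_\rho q(z)=\mathbb E\,q(\rho z+\sqrt{1-\rho^2}Z)$. Densities and $L^2$ norms are taken with respect to $\gamma$. If $X$ has density $q$, then $\rho X+\sqrt{1-\rho^2}Z$ has density $U_\rho q$. For a set $\Omega$, put $q_\Omega=\mathbf 1_\Omega/\gamma(\Omega)$.

**Lemma 1 (Thinning).** *There is a universal $\rho\in(0,1)$ with the following property. Let $T$ be a nonempty finite subset of the Euclidean unit ball, let $\gamma(\Omega)\ge1/2$, and let $m\ge1$ be an integer. There are $S\subset T$ and a density $q$ such that:*

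1. *wherever $q(z)>0$, we have $z\in\Omega$ and $h_S(z)=h_T(z)$;*
2. *$\mathbb E h_S(Z)\le\frac1{16}\mathbb E h_T(Z)+\sqrt{2\ln m}$;*
3. *$\|U_\rho(q-q_\Omega)\|_{L^2}^2\le4/m$.*

Talagrand's theorem describes the width of $T$ through nested partitions with at most $2^{2^k}$ cells at level $k$. We sample a subtree with only $2^{2^{k-\ell}}$ cells at that level. This delay by $\ell$ levels shrinks the chaining sum by $2^{\ell/2}$. Hypercontractivity shows that, after noise is added, so few cells still suffice to reproduce the distribution. The proofs for this section are in Appendix C.

**Proposition 1 (Separated but Indistinguishable Classes).** *Let $T$ be a finite subset of the Euclidean unit ball with $\frac78W\le\mathbb Eh_T(Z)\le W$, where $W\ge14$. Let $G$ be a Borel set with $\gamma(G^c)\le\eta\le1/4$. There are $S\subset T$ and densities $q_+,q_-$, both vanishing outside $G$, such that*
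$$h_S\ge\tfrac34W\ \text{ where }q_+>0,\qquad h_S\le\tfrac14W\ \text{ where }q_->0,$$
*and*
$$\|U_\rho q_\pm-1\|_{L^2}\le\sqrt{2\eta}+5e^{-W^2/1024}.$$

**Discussion.** A code built at one scale yields a bound of Sudakov type, which can be smaller than the width by an unbounded factor. Thinning uses all scales at once. It needs no symmetry or product structure, so it has a consequence beyond ensembles.

**Theorem 4 (Lipschitz Functionals in Every Norm).** *For every seminorm on $\mathbb R^d$,*
$$c\,\mathbb E\|Z\|\ \le\ \sup_{\varphi}\ \inf_{\hat\varphi}\ \sup_x\ \mathbb E\,|\hat\varphi(x+Z)-\varphi(x)|\ \le\ \mathbb E\|Z\|.$$
*Here $\varphi$ ranges over real functions that are 1-Lipschitz for the seminorm, and $\hat\varphi$ over measurable estimators. The lower bound holds even if $\varphi$ must be convex.*

## 4 Conclusion

Gradient width determines how much more noise a smoothed ensemble can tolerate than any single smoothed model. Max protocols attain this advantage, and on the resulting tasks no black-box certificate removes it.

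The results have limits. Necessity holds on every task, whereas sufficiency provides a task and a protocol adapted to the members. That protocol has at most $2N$ terms for confidence-based certificates, but it may have exponentially many in general. The comparison class is Gaussian smoothing, and Theorem 1 treats noise below $\sigma$. The constants are not optimized, so the results make no numerical prediction for small ensembles.

## References

- K. Ball (1997). An elementary introduction to modern convex geometry. In *Flavors of Geometry*.
- A. Blum, T. Dick, N. Manoj, H. Zhang (2020). Random smoothing might be unable to certify $\ell_\infty$ robustness for high-dimensional images. arXiv:2002.03517.
- T. Cai, M. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.
- J. Cohen, E. Rosenfeld, Z. Kolter (2019). Certified adversarial robustness via randomized smoothing. *ICML*.
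- P. Cuff (2013). Distributed channel synthesis. *IEEE Trans. Inf. Theory* 59.
- T. S. Han, S. Verdú (1993). Approximation theory of output statistics. *IEEE Trans. Inf. Theory* 39.
- M. Horváth, M. Müller, M. Fischer, M. Vechev (2022). Boosting randomized smoothing with variance reduced classifiers. arXiv:2106.06946.
- V. Koltchinskii, M. Zhilova (2021). Efficient estimation of smooth functionals in Gaussian shift models. *Ann. Inst. H. Poincaré Probab. Statist.* 57.
- A. Kumar, A. Levine, T. Goldstein, S. Feizi (2020). Curse of dimensionality on randomized smoothing for certifiable robustness. arXiv:2002.03239.
- M. Ledoux (2001). *The Concentration of Measure Phenomenon*. AMS.
- O. Lepski, A. Nemirovski, V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields* 113.
- L. Li, J. Zhang, T. Xie, B. Li (2022). Double sampling randomized smoothing. arXiv:2206.07912.
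- C. Liu, Y. Feng, R. Wang, B. Dong (2020). Enhancing certified robustness via smoothed weighted ensembling. arXiv:2005.09363.
- J. Mohapatra et al. (2020). Higher-order certification for randomized smoothing. arXiv:2010.06651.
- E. Nelson (1973). The free Markoff field. *J. Funct. Anal.* 12.
- A. Nemirovski (2000). Topics in non-parametric statistics. Saint-Flour lecture notes, Springer.
- A. Petrov, F. Eiras, A. Sanyal, P. Torr, A. Bibi (2023). Certifying ensembles: A general certification theory with $\mathcal S$-Lipschitzness. arXiv:2304.13019.
- G. Pisier (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206.
- C. Szegedy et al. (2014). Intriguing properties of neural networks. *ICLR*.
- M. Talagrand (2014). *Upper and Lower Bounds for Stochastic Processes*. Springer.
- A. Wyner (1975). The common information of two dependent random variables. *IEEE Trans. Inf. Theory* 21.
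- S. Xia et al. (2024). Mitigating the curse of dimensionality for certified robustness via dual randomized smoothing. arXiv:2404.09586.
- Z. Yang, L. Li, X. Xu, B. Kailkhura, T. Xie, B. Li (2022). On the certified robustness for ensemble models and beyond. *ICLR*; arXiv:2107.10873.

---

Appendix A collects the standard tools. Appendix B proves the results of Section 2, using Proposition 1. Appendix C proves the results of Section 3 and does not depend on Appendix B.

## A Background: Gaussian Inequalities

**Fact 1 (Concentration and Isoperimetry; Ledoux, 2001).** Let $u$ be $K$-Lipschitz. Then $u(Z)-\mathbb Eu(Z)$ is sub-Gaussian with parameter $K$, so each of its tails at distance $\lambda$ has probability at most $e^{-\lambda^2/(2K^2)}$. The maximum of $m$ such centered variables has mean at most $K\sqrt{2\ln m}$. If $\Pr[u(Z)\le b]\ge1/2$, then $\Pr[u(Z)<b+K\lambda]\ge\Phi(\lambda)$ for all $\lambda>0$.

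**Fact 2 (Maurey–Pisier; Pisier, 1986).** For smooth Lipschitz $H:\mathbb R^d\to\mathbb R^n$ and convex $\Psi\ge0$,
$$\mathbb E\,\Psi\big(H(Z)-\mathbb EH(Z)\big)\le\mathbb E\,\Psi\big(\tfrac\pi2DH(Z)Z'\big).$$

**Fact 3 (Hypercontractivity; Nelson, 1973).** $\|U_\rho q\|_{L^2}\le\|q\|_{L^{1+\rho^2}}$. In particular, $\|U_\rho q_B\|_{L^2}^2\le\gamma(B)^{-2\rho^2}$ whenever $\gamma(B)>0$.

**Fact 4 (Majorizing Measures; Talagrand, 2014, Theorem 2.4.1).** A sequence of successively finer partitions $\mathcal A_k$ of $T$ is *admissible* if $\mathcal A_0=\{T\}$ and $\mathcal A_k$ has at most $2^{2^k}$ cells. Let $A_k(a)$ be the cell containing $a$, and define
$$\gamma_2(T)=\inf_{(\mathcal A_k)}\ \sup_{a\in T}\ \sum_{k\ge0}2^{k/2}\operatorname{diam}A_k(a).$$
For a universal $L\ge1$,
$$L^{-1}\gamma_2(T)\le\mathbb Eh_T(Z)\le L\gamma_2(T).$$

**Fact 5 (Spherical Caps; Ball, 1997).** If $u$ is uniform on the unit sphere of $\mathbb R^d$, then $\Pr[u_1\ge\lambda]\le e^{-d\lambda^2/2}$ for $\lambda\ge0$.

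**Fact 6 (Smoothness).** Let $\phi:\mathbb R^d\to[0,1]$ and $g(x)=\mathbb E\phi(x+\sigma Z)$. Then $g$ is smooth, and
$$|\nabla g|\le\frac1{\sqrt{2\pi}\,\sigma},\qquad\|\nabla^2g\|_{\rm HS}\le\frac1{\sqrt2\,\sigma^2}.$$

Indeed, for a unit vector $u$,
$$\sigma\langle\nabla g,u\rangle=\mathbb E[\phi(x+\sigma Z)\langle Z,u\rangle]\le1/\sqrt{2\pi}.$$
For a symmetric matrix $A$,
$$\sigma^2\langle\nabla^2g,A\rangle=\operatorname{Cov}\big(\phi(x+\sigma Z),Z^\top AZ\big)\le\tfrac12\cdot\sqrt2\,\|A\|_{\rm HS}.$$

## B Detailed Analysis and Proofs in Section 2

### B.1 Proof of the Necessary Condition

**Lemma 2 (Conversion).** *Let $0<\tau<\sigma$, and let the seminorm be valid at $\tilde\sigma=\sqrt{\sigma^2-\tau^2}$. Put*
$$V(x)=\mathbb E\|g^{\tilde\sigma}(x+\tau Z)-g^\sigma(x)\|.$$
*Then $(\Pi\circ g^{\tilde\sigma},\tau)$ certifies $(x,\mathcal M(x))$ at radius $R(x)-2V(x)$ whenever this is positive.*

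*Proof.* The function $u(z)=\|g^{\tilde\sigma}(x+\tau z)-g^\sigma(x)\|$ is $\tau$-Lipschitz. Markov's inequality gives $\Pr[u(Z)\le2V(x)]\ge1/2$. By Fact 1,
$$\Pr[u(Z)<R(x)]\ge\Phi\big((R(x)-2V(x))/\tau\big).$$
On this event, $\Pi(g^{\tilde\sigma}(x+\tau Z))=\mathcal M(x)$ by the definition of $R$. ∎

*Proof of Theorem 1.* Apply Lemma 2 with $\tau=s$. Since $\mathbb Eg^{\sigma_-}(x+sZ)=g^\sigma(x)$, Fact 2 gives
$$V(x)\le\tfrac\pi2s\,\mathbb E\|J^{\sigma_-}(x+sZ)Z'\|=\tfrac\pi2s\,\mathbb EW_{\sigma_-}(x+sZ).\qquad∎$$

### B.2 Proof of the Sufficient Condition

A typical perturbation $sZ$ has length $s\sqrt d$, so Taylor's theorem would introduce the dimension. We expand around the averaged value and Jacobian instead.

**Lemma 3 (Dimension-Free Linearization).** *For $\sigma,s>0$, let $b$ and $\bar J$ be the value and Jacobian of $g^{\sqrt{\sigma^2+s^2}}$ at $x_0$. Define $e$ by*
$$g^\sigma(x_0+sz)=b+s\bar Jz+e(z).$$
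*Then $\mathbb E\|e(Z)\|\le2\Lambda s^2/\sigma^2$.*

*Proof.* Each coordinate satisfies $\mathbb Ee_j(Z)=0$ and $\mathbb E\nabla e_j(Z)=0$. Fix $p\ge2$. Apply Fact 2 with $\Psi=|\cdot|^p$, first to $e_j$ and then, conditionally on $Z'$, to $\langle\nabla e_j,Z'\rangle$. This gives
$$\|e_j(Z)\|_{L^p}\le\tfrac{\pi^2}4\,\|\langle\nabla^2e_j(Z)Z',Z''\rangle\|_{L^p}.$$
For a fixed matrix $A$, Gaussian moments and the triangle inequality in $L^{p/2}$ give
$$\|\langle AZ',Z''\rangle\|_{L^p}\le\sqrt p\,\big\||AZ'|\big\|_{L^p}\le p\|A\|_{\rm HS}.$$
By Fact 6, $\|e_j(Z)\|_{L^p}\le2ps^2/\sigma^2$. Hence the $\ell_p$ norm of $e(Z)$ has mean at most $2pN^{1/p}s^2/\sigma^2$. Compare the seminorm with the $\ell_p$ norm and take the infimum over $p$. ∎

*Proof of Theorem 2.* Take $b,\bar J,e$ from Lemma 3, so that $W=\mathbb E\|\bar JZ\|$.

**Step 1: A good set.** Put $s'=s/200$. Let $\tilde\sigma$ and $V$ be as in Lemma 2 with $\tau=s'$. Define
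$$G=\{z:\ \|e(z)\|\le sW/8,\ \ V(x_0+sz)\le sW/64\}.$$
By Lemma 3 and the hypothesis on $s$, we have $\mathbb E\|e(Z)\|\le sW/500$.

Now apply Lemma 3 with $\tilde\sigma$ and $\tilde s=\sqrt{s^2+s'^2}$. Since $\tilde\sigma^2+\tilde s^2=\sigma_+^2$, this expansion has the same $b$ and $\bar J$. Its remainder $\tilde e$ has mean seminorm at most $3\Lambda s^2/\sigma^2$. Subtracting the two expansions gives
$$g^{\tilde\sigma}(x_0+sZ+s'Z')-g^\sigma(x_0+sZ)=s'\bar JZ'+\tilde e\big((sZ+s'Z')/\tilde s\big)-e(Z).$$
Therefore
$$\mathbb EV(x_0+sZ)\le s'W+5\Lambda s^2/\sigma^2\le sW/100.$$

By validity, both $\|e(z)\|$ and $V(x_0+sz)$ are $2s$-Lipschitz in $z$. Fact 1 gives $\gamma(G^c)\le2e^{-W^2/10^6}$.

**Step 2: The task.** The dual unit ball is $\{\theta:\langle\theta,v\rangle\le\|v\|\text{ for all }v\}$. Choose a finite subset $\Theta$ of it such that
$$\max_{\theta\in\Theta}\langle\theta,v\rangle\ge\tfrac78\|v\|\quad\text{for all }v.$$
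Such a set exists by compactness of the unit sphere in the quotient by the kernel of the seminorm. For a multiple of $\|\cdot\|_\infty$, the $2N$ scaled signed coordinate vectors suffice.

Let $T=\bar J^\top\Theta$. Validity puts $T$ in the Euclidean unit ball, and $\frac78W\le\mathbb Eh_T(Z)\le W$. Apply Proposition 1 to $T$ and $G$. For $W_0$ large enough, it gives $S$ and $q_\pm$ with
$$\|U_\rho q_\pm-1\|_{L^2}\le\delta:=e^{-c_1W^2},\tag{1}$$
where $c_1>0$ is universal. The task chooses $y\in\{+,-\}$ uniformly, draws $X$ with density $q_y$, and outputs $(x_0+sX,y)$.

**Step 3: Parts (a) and (c).** Define
$$\psi(v)=\max\{\langle\theta,v-b\rangle:\ \theta\in\Theta,\ \bar J^\top\theta\in S\}.$$
Let $\Pi(v)=+$ exactly when $\psi(v)\ge sW/2$. The function $\psi$ is 1-Lipschitz for the seminorm. For $z\in G$,
$$\big|\psi(g^\sigma(x_0+sz))-s\,h_S(z)\big|\le\|e(z)\|\le sW/8.$$
Thus $\psi\ge5sW/8$ on the positive class and $\psi\le3sW/8$ on the negative class. The ensemble is correct and has $R\ge sW/8=r$, which proves (a).

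On the task, $2V\le sW/32=r/4$. Lemma 2 then gives (c).

**Step 4: Part (b).** Put $s_1=s/\rho$ and $s_2=s_1\sqrt{1-\rho^2}$. Then
$$x_0+sX+s_2Z=x_0+s_1Y,\tag{2}$$
where $Y$ has density $U_\rho q_y$ in class $y$. We prove (b) with $C=2/\rho$. If $\tau<\sqrt2s_1$, the claimed bound exceeds $1$, so assume $\tau\ge\sqrt2s_1$.

Let $\tilde p(x)=\Pr[F(x+\sqrt{\tau^2-s_2^2}\,Z)=+]$. By Fact 6, $\tilde p$ is $1/(\sqrt\pi\tau)$-Lipschitz. Also $p_+(x)=\mathbb E\tilde p(x+s_2Z)$. Put $\bar p=\mathbb E\tilde p(x_0+s_1Z)$.

In either class, Jensen's inequality, (2), Cauchy–Schwarz and the Gaussian Poincaré inequality give
$$\mathbb E|p_+(x_0+sX)-\bar p|\le\mathbb E|\tilde p(x_0+s_1Y)-\bar p|\le\|U_\rho q_y\|_{L^2}\,\frac{s_1}{\sqrt\pi\tau}\le\frac{2s_1}{\sqrt\pi\tau}.$$

Consider the positive class if $\bar p\le1/2$, and the negative class otherwise. A point of that class which is certified at radius $t$ satisfies
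$$|p_+-\bar p|\ge\Phi(t/\tau)-\tfrac12\ge\tfrac13\min(1,t/\tau).$$
By Markov's inequality, such points make up at most a fraction $4s_1/\min(t,\tau)$ of the class. Each class has weight $1/2$, and (b) follows. ∎

### B.3 Proof of the Evaluation Bounds

*Proof of Theorem 3.* Let $t=r/2=sW/16$.

**Upper bound.** Use the model of Theorem 2(c), for which $t/\tau=12.5W$. Put $p_0=\Phi(-12.5W)$. Draw $M=\lceil2/p_0\rceil=e^{O(W^2)}$ noisy copies of $x$, and accept if $F$ returns $y$ on all of them.

If $1-p_y(x)\ge p_0$, the acceptance probability is at most $e^{-2}$. Otherwise the model is robust at radius $t$. The certifier is therefore sound. On the task, $1-p_y(x)\le\Phi(-18.75W)$, so it abstains with probability at most $M\Phi(-18.75W)\le1/3$.

**Lower bound.** We use a standard hiding argument. Suppose the certifier accepts $(x,y)$ with probability at least $2/3$ when it queries $F$. Let $F'$ be a random classifier that always violates the robustness claim, and that differs from $F$ at each fixed point with probability at most $\varepsilon$. With the same internal randomness, the runs on $F$ and $F'$ differ with probability at most $M\varepsilon$. Soundness forces
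$$M\ge1/(3\varepsilon).\tag{3}$$

*Case 1: $\tau\ge s/\rho$.* By (1) and (2), the two noisy classes have total variation distance at most $\delta$. Hence the mean of $p_y(x)$ over the task is at most $(1+\delta)/2$. Some point that is accepted with probability at least $2/3$ therefore has $p_y(x)\le1/2+\delta$. Soundness gives $p_y(x)>1/2$ there.

Partition $\{F=y\}$ into $n=\lfloor1/(2\delta)\rfloor$ sets of equal $\mathcal N(x,\tau^2I)$ measure. Each has measure at least $\delta$. Changing the label on a uniformly chosen part makes $p_y(x)\le1/2$. Thus (3) holds with $\varepsilon=1/n$.

*Case 2: $\tau<s/\rho$.* Here $t/\tau>\rho W/16$. Fix a point $(x,y)$ that is accepted with probability at least $2/3$. Choose a uniform unit vector $u$, and assign the wrong label on
$$B_u=\{v:\ |v-x|\le t+3\tau\sqrt d,\ \ \langle v-x,u\rangle\ge t/4\}.$$
The point $x+tu/2+\tau Z$ lies outside $B_u$ with probability at most $1/9+\Phi(-t/(4\tau))$. This is below $1/2$ for large $W_0$, so the robustness claim fails at $x+tu/2$.

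Validity gives $W\le\sqrt d$. Consequently,
$$\frac{t+3\tau\sqrt d}{t\sqrt d}\le\frac1W+\frac{48}{\rho W}\le\frac{49}{\rho W}.$$
By Fact 5, a fixed point belongs to $B_u$ with probability at most
$$\varepsilon=\exp\!\big(-\rho^2W^2/(32\cdot49^2)\big).$$

In both cases, (3) gives $M\ge e^{cW^2}$ once $W_0$ is large enough. ∎

### B.4 Proofs of the Comparison Results

*Proof of Corollary 1.* By Fact 6, the seminorm $\sqrt{2\pi}\,\sigma_-\|\cdot\|_\infty$ is valid at $\sigma_-$. Its width is the expected maximum of $2N$ centered Gaussians of variance at most $1$, hence at most $\sqrt{2\ln(2N)}$. Theorem 1 gives the first claim.

For the converse, take $d\ge N$, $f_j(x)=\mathbf 1[x_j>0]$ and $x_0=0$. Then
$$J^{\sigma_+}(0)Z=\frac{(Z_1,\dots,Z_N)}{\sqrt{2\pi}\,\sigma_+}.$$
The seminorm $2\sigma\|\cdot\|_\infty$ is valid at every noise above $0.8\sigma$. It has $W=\Theta(\sqrt{\log N})$, and choosing $p=\ln N$ gives $\Lambda=O(\sigma\log N)$. Theorem 2 applies with $s=c\sigma/\sqrt{\log N}$ and gives $r=\Theta(\sigma)$. Replacing $2$ by $\sqrt{2\pi}$ in the seminorm only increases $R$. ∎

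*Proof of Corollary 2.* Let $P$ project onto the row space of $J$. Then $\|JZ\|=\|JPZ\|\le|PZ|$, whose mean is at most $\sqrt N$.

Take the members of the previous proof and the seminorm $2\sigma\|\cdot\|_2$. Members that read disjoint coordinates have orthogonal gradients. By Fact 6, this seminorm is therefore valid above $0.8\sigma$ whatever those members compute. Here $W=\Theta(\sqrt N)$ and $\Lambda\le4\sigma\sqrt N$. Theorems 2 and 3 apply with $s=c\sigma$ and $r=\Theta(\sigma\sqrt N)$.

With $n$ samples per member, the empirical confidences satisfy $\mathbb E\|\hat g-g^\sigma(x)\|\le\sigma\sqrt{N/n}$. A constant $n$ makes the error at most $r/4$ with probability at least $2/3$. Accept when $\hat g$ is at distance at least $3r/4$ from $\{\Pi\ne y\}$. This soundly certifies the task at radius $r/2$. ∎

*Proof of Corollary 3.* Let $C$ be the constant in Theorem 2(b), and set $\tau=4Cs$. For small $c$ we have $\tau\le0.6\sigma$, so $\sqrt{\sigma^2-\tau^2}\ge0.8\sigma$.

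Let $W'$ be the supremum of the other ensemble's width at noise $0.8\sigma$. By Jensen's inequality, it also bounds the width at larger noise. Theorem 1 gives a single model with noise $\tau$ that certifies the whole task at radius $r-\pi\tau W'$, if this is positive.

If that radius were at least $\tau$, Theorem 2(b) would give $1\le3/4$. Hence
$$\pi W'>r/\tau-1=W/(32C)-1.$$
For large $W_0$, this gives $W'=\Omega(W)$. With $N'$ members we have $W'\le\sqrt{N'}$, and $W'\le\sqrt{2\ln(2N')}$ for a valid multiple of $\|\cdot\|_\infty$. The bounds on $N'$ follow. ∎

## C Detailed Analysis and Proofs in Section 3

### C.1 Proof of the Thinning Lemma

*Proof of Lemma 1.* With $L$ from Fact 4, fix an integer $\ell\ge1$ such that $L^22^{-\ell/2}\le1/16$. Set
$$\alpha=2^{-\ell-1},\qquad\rho=\sqrt{\alpha/2}.$$
Since $T$ is finite, some admissible sequence $(\mathcal A_k)$ attains $\gamma_2(T)$ and consists of singletons from some level $k_1\ge\ell$ onward.

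Let $a(z)$ be the first maximizer of $\langle a,z\rangle$ in a fixed ordering of $T$. For $z\in\Omega$, define
$$\Omega_k(z)=\{z'\in\Omega:\ a(z')\in A_k(a(z))\}.$$
These sets form successively finer partitions of $\Omega$, with at most $2^{2^k}$ cells at level $k$. Cells of measure zero are almost surely never selected below.

**Step 1: A branching sample.** Put $n_\ell=1$, and $n_k=2^{2^{k-\ell}}$ for $k>\ell$. Start at level $\ell$ with one particle of density $q_\Omega$. For $k=\ell+1,\dots,k_1$, each particle $X$ of level $k-1$ independently produces $n_k/n_{k-1}$ independent children with density $q_{\Omega_{k-1}(X)}$.

Call the particles of level $k$ $X_{k,1},\dots,X_{k,n_k}$, and define
$$q_k=\frac1{n_k}\sum_{i=1}^{n_k}q_{\Omega_k(X_{k,i})},\qquad S^\circ=\{a(X_{k_1,i}):i\le n_{k_1}\}.$$
If $X'$ is a level-$k$ child of $X$, then refinement of the partitions gives
$$\mathbb E[q_{\Omega_k(X')}\mid X]=q_{\Omega_{k-1}(X)}.$$
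So $(q_k)$ is a martingale with mean $q_\Omega$, and by induction every particle has marginal density $q_\Omega$.

If $q_{k_1}(z)>0$, then $z\in\Omega$ and $a(z)\in S^\circ$, because the last partition consists of singletons.

**Step 2: The width shrinks.** All descendants of a level-$k$ particle stay in its level-$k$ cell. Hence $S^\circ$ meets at most $n_k$ cells of $\mathcal A_k$ for every $k\ge\ell$. The restrictions of $\mathcal A_\ell,\mathcal A_{\ell+1},\dots$ to $S^\circ$ therefore form an admissible sequence. It follows that
$$\gamma_2(S^\circ)\le\sup_{a\in T}\sum_{j\ge0}2^{j/2}\operatorname{diam}A_{\ell+j}(a)\le2^{-\ell/2}\gamma_2(T).$$
Using both directions of Fact 4, every realization satisfies
$$\mathbb E_Zh_{S^\circ}(Z)\le\tfrac1{16}\mathbb Eh_T(Z).\tag{4}$$

**Step 3: Noise hides the sampling.** Let $X$ have density $q_\Omega$. Fact 3 and Jensen's inequality give
$$\mathbb E\|U_\rho q_{\Omega_k(X)}\|_{L^2}^2\le\mathbb E\,\gamma(\Omega_k(X))^{-\alpha}\le\Big(\mathbb E\frac1{\gamma(\Omega_k(X))}\Big)^{\alpha}.$$
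The last expectation is the number of cells of positive measure divided by $\gamma(\Omega)$. Thus
$$\mathbb E\|U_\rho q_{\Omega_k(X)}\|_{L^2}^2\le\big(2\cdot2^{2^k}\big)^\alpha\le\sqrt2\cdot2^{2^{k-\ell-1}}.\tag{5}$$

Given the earlier levels, the $n_k$ summands of $q_k$ are independent. So $\mathbb E\|U_\rho(q_k-q_{k-1})\|_{L^2}^2$ is at most the bound in (5) divided by $n_k$. Martingale increments are orthogonal, and (5) at $k=\ell$ bounds the initial term. Therefore
$$\mathbb E\|U_\rho q_{k_1}\|_{L^2}^2\le\sqrt2\Big(\sqrt2+\sum_{j\ge1}2^{-2^{j-1}}\Big)<4.\tag{6}$$

**Step 4: Averaging.** Repeat the construction $m$ times independently. Let $S$ be the union of the sets $S^\circ$, and let $q$ be the average of the densities $q_{k_1}$.

Property 1 follows from Step 1. Each $h_{S^\circ}$ is 1-Lipschitz, so property 2 follows from (4) and Fact 1. By independence and (6),
$$\mathbb E\|U_\rho(q-q_\Omega)\|_{L^2}^2\le4/m.$$
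Some realization therefore also has property 3. ∎

### C.2 Proofs of the Separation Results

*Proof of Proposition 1.* Put $\Omega=G\cap\{h_T\ge3W/4\}$. By Fact 1,
$$\gamma(\Omega^c)\le\eta':=\eta+e^{-W^2/128}\le\tfrac12.$$
Apply Lemma 1 with $m=\lfloor e^{W^2/512}\rfloor$, and call the resulting density $q_+$. Where $q_+>0$, we have $h_S=h_T\ge3W/4$. Also $\mathbb Eh_S(Z)\le W/16+W/16=W/8$.

Put $\Omega'=G\cap\{h_S\le W/4\}$ and $q_-=q_{\Omega'}$. By Fact 1 again, the complement of $\Omega'$ has measure at most $\eta'$.

For $B\in\{\Omega,\Omega'\}$, we have $\|q_B-1\|_{L^2}^2=\gamma(B^c)/\gamma(B)\le2\eta'$. The operator $U_\rho$ is an $L^2$ contraction that fixes constants. Hence
$$\|U_\rho q_\pm-1\|_{L^2}\le\sqrt{2\eta'}+2/\sqrt m\le\sqrt{2\eta}+5e^{-W^2/1024}.\qquad∎$$

*Proof of Theorem 4.* The estimator $\hat\varphi=\varphi$ gives the upper bound. For the lower bound, we may assume that the seminorm is nonzero and rescale it so that $\max_{|u|=1}\|u\|=1$. Write $W=\mathbb E\|Z\|$.

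Suppose that two priors on $x$ put $\varphi(x)$ on opposite sides of an interval of length $\Delta$, and that the two laws of $x+Z$ have total variation distance at most $1/2$. Threshold any estimator at the midpoint of the interval. Under one of the priors, this test errs with probability at least $1/4$. The estimator's worst-case risk is therefore at least $\Delta/8$.

If $W<W_0$, choose $a$ in the dual unit ball with $|a|=1$. Take $\varphi=\langle a,\cdot\rangle$ and point masses at $\pm a/2$. The total variation distance is $2\Phi(1/2)-1<1/2$, so the risk is at least $1/8\ge W/(8W_0)$.

If $W\ge W_0$, choose a finite subset $T$ of the dual unit ball with $h_T\ge\frac78\|\cdot\|$. Apply Proposition 1 with $G=\mathbb R^d$ and $\eta=0$. The function $\varphi=h_S$ is convex and 1-Lipschitz for the seminorm. Put $\kappa=\rho/\sqrt{1-\rho^2}$, and take as priors the laws of $\kappa X$, where $X$ has density $q_+$ or $q_-$.

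The gap in $\varphi$ is at least $\kappa W/2$. After multiplication by $\sqrt{1-\rho^2}$, the observations have densities $U_\rho q_\pm$. Their total variation distance is at most $5e^{-W^2/1024}\le1/2$. The risk is therefore at least $\kappa W/16$. ∎
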